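\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ead}{e^{\mathrm{ad}}}
\newcommand{\edet}{e^{\mathrm{det}}}

\title{The compactness threshold for optimal sampling and optimal online algorithms in vector-valued kernel regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a function in a vector-valued reproducing kernel Hilbert space from $N$ evaluations with noise of finite variance. Algorithms are compared, problem by problem, with two benchmarks. The first is the minimax error for i.i.d.\ inputs whose distribution is known. The second is the minimax error over all adaptive and randomized choices of the inputs. Up to a constant factor, an online algorithm that does not know the distribution reaches the first, and a fixed set of points reaches the second, provided that the eigenvalues of the operator kernel on the diagonal satisfy
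$$
\sup_\omega\lambda_j(K(\omega,\omega))=\mathrm{O}(1/\log j),\qquad j\to\infty .
$$
Both statements fail under every weaker eigenvalue bound. For a source condition of order $0<s\le1$ with respect to the unknown covariance operator, the corresponding threshold is $(\log j)^{-1/(1+s)}$. For kernels in any Schatten class, a single explicit iteration reaches both benchmarks, with random and with greedy inputs, respectively. The proofs rest on a dimension-free bound for random series of compact operators and on examples with a hidden rotation.
\end{abstract}

\section{Introduction}\label{sec1}

This paper is concerned with learning a function with values in a Hilbert space $Y$ from noisy point evaluations, with a reproducing kernel Hilbert space (RKHS) as prior. We work in the framework of Griebel and Oswald \cite{GO}. A feature map is a family of bounded operators $R_\omega:Y\to V$, $\omega\in\Omega$, into a Hilbert space $V$. It generates the functions $f_u(\omega)=R_\omega^*u$, $u\in V$, and the operator kernel $K(\omega,\theta)=R_\omega^*R_\theta$. The task is to recover $u$ from data
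\begin{equation}\label{data}
y_m=R_{\omega_m}^*u+\epsilon_m,\qquad m=0,\ldots,N-1,
\end{equation}
where the noise $\epsilon_m$ is centered given $\omega_m$ and has finite variance.\footnote{In \cite{GO}, the regression function may have an additional component that is $L^2_\rho$-orthogonal to the RKHS. We assume that it vanishes, which is automatic if the RKHS is dense in $L^2_\rho(\Omega,Y)$.}

For i.i.d.\ inputs with distribution $\rho$, the iteration
\begin{equation}\label{GOit}
u^{(m+1)}=\alpha_m\bigl(u^{(m)}+\mu_mR_{\omega_m}(y_m-R_{\omega_m}^*u^{(m)})\bigr)
\end{equation}
is analyzed in \cite{GO} as a randomized Schwarz method. Let $P_\rho=\E(R_\omega R_\omega^*)$. If $u\in\operatorname{ran}(P_\rho^{s/2})$ with $0<s\le1$, suitable parameters give
\begin{equation}\label{GOrate}
\E(\|u-u^{(N)}\|^2)=\mathrm{O}(N^{-s/(2+s)}).
\end{equation}
The iteration needs no knowledge of $\rho$, and compactness is inessential for the proof. The exponent is sharp for the least favorable kernels and distributions. For a given kernel and a given $\rho$, however, much smaller errors may be possible, and they may be out of reach of \eqref{GOit} for all parameter sequences, see Section \ref{sec3}.

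Two questions arise. Can an online algorithm that does not know $\rho$ be as accurate, for every $\rho$, as the best estimator designed for that $\rho$? And if the inputs may be chosen, as in the greedy Schwarz methods of \cite{GO16}, can a deterministic choice be as accurate as the best adaptive and randomized one?

We show that both questions have the same answer, and that it is decided by a very weak form of compactness. Consider all kernels for which the eigenvalues of the operators $K(\omega,\omega)$ on $Y$ are bounded by a given sequence $\kappa_1\ge\kappa_2\ge\ldots$. Each of the two properties holds on this class, with a uniform constant, if and only if
\begin{equation}\label{thr}
\sup_{j\ge1}\,(1+\log j)\,\kappa_j<\infty .
\end{equation}
This is the content of Theorems \ref{t1} and \ref{t2}. No logarithm of $N$ is lost, and nothing is assumed about $\rho$ or the eigenfunctions of $P_\rho$. Condition \eqref{thr} is far weaker than the customary trace class assumption $\sum_j\kappa_j<\infty$. Theorem \ref{t3} determines the threshold in the situation of \eqref{GOrate}, where the smoothness class itself depends on the unknown $\rho$.

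Our online algorithms have the form
\begin{equation}\label{online}
z^{(0)}=0,\qquad z^{(m+1)}=\frac{m}{m+1}\,z^{(m)}+\frac1{m+1}\,L_my_m,\qquad m=0,1,\ldots,
\end{equation}
where the operator $L_m:Y\to V$ is computed from $\omega_0,\ldots,\omega_m$. Each output is used once, and $N$ is not fixed beforehand. A step is considerably more expensive than a step of \eqref{GOit}. Our results concern the number of samples, not the arithmetic work.

Section \ref{sec2} contains the definitions and the three main theorems. In Section \ref{sec3} we give examples and discuss earlier work. The proofs are in Section \ref{sec4}. In Section \ref{sec5} we comment on variants and limitations, and analyze an explicit iteration with random or greedy inputs for kernels in a Schatten class.

\section{Setting and main results}\label{sec2}

All Hilbert spaces are real and separable, $\Omega$ is a separable metric space, and the feature map is uniformly bounded and weakly Borel measurable. The symbol $\|\cdot\|$ stands for Hilbert space norms and operator norms. For a bounded operator $B$, let
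$$
a_j(B):=\inf\{\|B-B'\|:\ \operatorname{rank}B'<j\},\qquad \|B\|_r:=\Bigl(\sum_{j\ge1}a_j(B)^r\Bigr)^{1/r}.
$$
For compact $B$, the $a_j(B)$ are the singular values. The letter $C$ denotes constants that may change from line to line. They are absolute unless stated otherwise.

The prior information and the error norm are described by two bounded operators $S,G$ on $V$. We assume $u=Sv$ with $\|v\|\le1$ and want to recover $Gu$. The basic case is $S=G=I$, which means recovery of the unit ball of the RKHS in its own norm. The choice $S=P_\rho^{s/2}$ gives the unit ball of the smoothness space $V^s_{P_\rho}$ of \cite{GO}, and $G=P_\rho^{1/2}$ gives the $L^2_\rho(\Omega,Y)$ norm. We set
\begin{equation}\label{Gamma}
F:=GS,\qquad X_\omega:=R_\omega^*S,\qquad \Gamma:=\sup_{\omega\in\Omega}\ \sup_{j\ge1}\ (1+\log j)\,a_j(X_\omega)^2,
\end{equation}
and exclude the trivial case $F=0$. Note that $a_j(X_\omega)^2\le\|S\|^2a_j(K(\omega,\omega))$. A noise level $\sigma>0$ is fixed throughout.

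In the case of \emph{random inputs}, the pairs $(\omega_m,\epsilon_m)$ are i.i.d., $\omega_m$ has distribution $\rho$, and
\begin{equation}\label{noise}
\E(\epsilon_m\,|\,\omega_m)=0,\qquad \E(\|\epsilon_m\|^2)\le\sigma^2 .
\end{equation}
As in \cite{GO}, only the total variance is restricted. For an estimator $\hat z$, that is, a measurable and possibly randomized function of the $N$ samples, put
$$
\err(\hat z,\rho):=\sup\E(\|Fv-\hat z\|^2),\qquad e_N(\rho):=\inf_{\hat z}\err(\hat z,\rho).
$$
The supremum is over $\|v\|\le1$ and all noise distributions satisfying \eqref{noise}. The estimators in the infimum may be nonlinear and may depend on $\rho$.

In the case of \emph{chosen inputs}, every point $\omega$ carries an unknown centered noise distribution with variance at most $\sigma^2$, and each evaluation at $\omega$ uses a fresh draw from it. A strategy chooses $\omega_m$ on the basis of the earlier data and returns an estimate after $N$ evaluations. Its error is again the supremum of $\E(\|Fv-\hat z\|^2)$ over $v$ and the noise. Let $\ead_N$ be the infimum of the errors of all such adaptive strategies, with randomization allowed. Let $\edet_N\ge\ead_N$ be the infimum over the strategies without randomization.

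We now specify the weights in \eqref{online}. With $n=m+1$ and $\bar\sigma^2=\sigma^2+\Gamma$, consider the convex function
\begin{equation}\label{Phi}
\Phi_m(B_0,\ldots,B_m):=\Bigl\|\Bigl(G-\frac1n\sum_{i=0}^mB_iR_{\omega_i}^*\Bigr)S\Bigr\|+\frac{\bar\sigma}{\sqrt n}\max_{0\le i\le m}\|B_i\|
\end{equation}
of operators $B_i:Y\to V$. Choose a tuple $(L_0^{(m)},\ldots,L_m^{(m)})$ at which $\Phi_m$ is at most twice its infimum. Do this equivariantly, so that a permutation of the inputs permutes the tuple in the same way.\footnote{If the operators $R_\omega^*S$ are compact, the infimum is unchanged when the $B_i$ are restricted to a fixed countable dense set of finite rank operators. It is also positive. Taking the first admissible tuple is a measurable rule. Averaging this rule over all orderings of the inputs makes it equivariant, and by convexity it remains admissible.} Then use $L_m:=L_m^{(m)}$ in \eqref{online}. The weights of earlier outputs are not revised.

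\begin{theorem}\label{t1}
Assume $\Gamma<\infty$. There is an absolute constant $C$ such that the following holds for all $N\ge1$.

\noindent{\rm(a)} For every distribution $\rho$, the online algorithm \eqref{online}, \eqref{Phi} satisfies
$$
\err(z^{(N)},\rho)\le C\,(1+\Gamma/\sigma^2)\,e_N(\rho).
$$
{\rm(b)} There are fixed points $\omega_0,\ldots,\omega_{N-1}$ and a linear estimator based on them with error at most
$$
C\,(1+\Gamma/\sigma^2)\,\ead_N .
$$
\end{theorem}

For the converse, let $\kappa=(\kappa_j)$ be a positive non-increasing sequence. We call a feature map \emph{$\kappa$-bounded} if $a_j(K(\omega,\omega))\le\kappa_j$ for all $\omega$ and $j$.

\begin{theorem}\label{t2}
Let $S=G=I$.

\noindent{\rm(a)} If \eqref{thr} fails, then for every $M$ there are a $\kappa$-bounded feature map and a sample size $N$ such that
$$
\inf_{\hat z}\,\sup_\rho\,\frac{\err(\hat z,\rho)}{e_N(\rho)}\ge M .
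$$
{\rm(b)} For every $j\ge4$ there are a $\kappa$-bounded feature map and a sample size $N$ such that
$$
\edet_N\ge\tfrac1{24}\min(1,\kappa_j/\sigma^2)\,(1+\log j)\,\ead_N>0 .
$$
\end{theorem}

Thus \eqref{thr} is necessary and sufficient for each of the two optimality properties on the class of $\kappa$-bounded feature maps. If $\kappa_1\le\sigma^2$, the two theorems also determine the largest possible gain from randomization on this class: the supremum of $\edet_N/\ead_N$ is of the exact order $1+\sigma^{-2}\sup_j(1+\log j)\kappa_j$.

The algorithm in Theorem \ref{t1} uses $S$. For $S=P_\rho^{s/2}$ and $G=I$, we therefore modify \eqref{Phi} by setting $\bar\sigma=1$ and replacing $S$ with
\begin{equation}\label{Sm}
S_m:=\bigl(\hat P+n^{-1/(1+s)}I\bigr)^{s/2},\qquad \hat P:=\frac1n\sum_{i=0}^mR_{\omega_i}R_{\omega_i}^* .
\end{equation}
The only parameter of the resulting algorithm is $s$.

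\begin{theorem}\label{t3}
Let $0<s\le1$, and let $\err$ and $e_N$ refer to $S=P_\rho^{s/2}$ and $G=I$.

\noindent{\rm(a)} Suppose that $\kappa_j\le\Lambda(1+\log j)^{-1/(1+s)}$ for all $j$. Then, for every $\kappa$-bounded feature map, every $\rho$ and every $N\ge1$, the modified algorithm satisfies
$$
\err(z^{(N)},\rho)\le C\bigl(e_N(\rho)+N^{-s/(1+s)}\bigr),
$$
where $C$ depends only on $s$, $\Lambda$ and $\sigma$.

\noindent{\rm(b)} If $\sup_j(1+\log j)^{1/(1+s)}\kappa_j=\infty$, then there is a $\kappa$-bounded feature map with
$$
\sup_N\,\inf_{\hat z}\,\sup_\rho\,\frac{\err(\hat z,\rho)}{e_N(\rho)+N^{-s/(1+s)}}=\infty .
$$
\end{theorem}

The term $N^{-s/(1+s)}$ does not affect the rate unless the spectrum of $P_\rho$ has large gaps. If the eigenvalues of $P_\rho$ are positive and satisfy $\inf_k\lambda_{k+1}/\lambda_k>0$, which includes polynomial and geometric decay, then $e_N(\rho)\ge cN^{-s/(1+s)}$ for some $c>0$. This follows from \eqref{vT} below, applied to the projection onto an eigenvector with eigenvalue of order $N^{-1/(1+s)}$.

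\section{Examples and results related to Theorems \ref{t1}--\ref{t3}}\label{sec3}

If $\dim Y=d$ and $\|R_\omega\|^2\le\Lambda$, then $\Gamma\le\Lambda\|S\|^2(1+\log d)$. In particular, all bounded scalar kernels are covered. For an example with $\dim Y=\infty$, let $V=H^t(D)$ on a cube $D\subset\mathbb{R}^q$, let $Y=L^2(D)$, and let $R_\omega^*$ be the multiplication by the indicator function of a subdomain $D_\omega$. Then $\kappa_j=\mathrm{O}(j^{-2t/q})$. The trace class condition requires $t>q/2$, whereas our theorems apply for every $t>0$.

The next example shows that the improvement over \eqref{GOit} is polynomial already for $Y=\mathbb{R}$. Let $(\psi_k)_{k\ge1}$ be an orthonormal basis of $V$ and $R_\omega^*u=(\omega,u)$ for unit vectors $\omega\in V$. With probability $1/2$, take $\omega=\sum_k\pm2^{-k/2}\psi_k$ with independent random signs. With probability $2^{-k-1}$, take $\omega=\psi_k$. Then $P_\rho\psi_k=2^{-k}\psi_k$. Let $S=P_\rho^{s/2}$ and $G=I$. Put $L(\omega)=2\sum_{k\le n}2^k(\omega,\psi_k)\psi_k$ for inputs of the first kind and $L(\omega)=0$ otherwise. The estimator $N^{-1}\sum_my_mL(\omega_m)$ has error at most $2^{-ns}+2^{n+3}(1+\sigma^2)/N$. Optimizing $n$ and using Theorem \ref{t3}, we get
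$$
\err(z^{(N)},\rho)=\mathrm{O}(N^{-s/(1+s)}).
$$
Now run \eqref{GOit} with $u^{(0)}=0$ and arbitrary deterministic $\alpha_m,\mu_m$. Then $u^{(N)}=\sum_my_mM_m\omega_m$, where $M_m$ depends only on later inputs and $\E(M_m)=g_m(P_\rho)$ for a polynomial $g_m$. Take $\lambda=2^{-k}$ and $u=\lambda^{s/2}\psi_k$, and place all the noise variance at the input $\psi_k$. With $g=\sum_mg_m(\lambda)$, Jensen's inequality gives
$$
\E(\|u-u^{(N)}\|^2)\ge\lambda^s(1-\lambda g)^2+\frac{\sigma^2g^2}{N}\ge\frac14\min\Bigl(\lambda^s,\frac{\sigma^2}{N\lambda^2}\Bigr).
$$
For a suitable $k$, this is of order $N^{-s/(2+s)}$.

We turn to the literature. Rates better than \eqref{GOrate} are usually derived from an eigenvalue decay $\lambda_k=\mathrm{O}(k^{-1/\beta})$ together with conditional moment bounds on the noise. In the RKHS norm, the resulting rate is $N^{-s/(1+s+\beta)}$, see \cite{BM} for scalar kernels. Caponnetto and De Vito \cite{CV} treat the $L^2_\rho$ norm for operator kernels of trace class, with lower bounds for finite-dimensional $Y$. Multiplicative kernels $k(\omega,\theta)T$ are covered in \cite{LMMG,MSMGL}. Online counterparts include \cite{DB} for scalar kernels and \cite{YS} for kernels $k(\omega,\theta)I$. All these papers concern least-squares methods and rates expressed through the spectrum. To our knowledge, no earlier result gives optimality for each individual operator kernel and each distribution, or identifies the compactness needed for it.

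That linear estimators are nearly minimax, and that their error is related by duality to a stability estimate, is a classical theme \cite{Do}. Juditsky and Nemirovski \cite{JN} construct such estimators by convex programming, for a fixed observation matrix and a convex set of noise covariances. The program \eqref{Phi} is of this type. Pathak, Wainwright and Xiao \cite{PWX} characterize the minimax error over ellipsoids for random observation operators with a known law and a given bound on the noise covariance. Lemma \ref{l1} is a variant of these results that we use as a tool. For scalar functionals, the comparison of empirical minimax weights with population weights through a Rademacher average appears in \cite{HW}. Robins and Ritov \cite{RR} showed that knowledge of the input distribution can be indispensable for very large function classes. In Theorem \ref{t2}(a), this happens for the unit ball of an RKHS with bounded kernel, with bounded noise, and even though $P_\rho$ is known.

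For chosen inputs, the scalar $L^2$ problem is well understood, see \cite{DKU} and the references there. Sampling schemes for vector-valued data based on Christoffel functions, with upper bounds for weighted least squares, are given in \cite{ACD}. The greedy and randomized Schwarz methods of \cite{GO16,GO18} concern exact data. These results do not compare the error with that of all adaptive strategies for a given operator kernel.

Finally, Lemma \ref{l2} is an endpoint version of the type~2 inequality for Schatten classes \cite{TJ}. The weight $\sqrt{\log j}$ is familiar from suprema of Gaussian sequences and from random matrices with independent entries \cite{LHY}. Here the coefficients are arbitrary non-commuting operators.

\section{Proofs of Theorems \ref{t1}--\ref{t3}}\label{sec4}

\subsection{A small minimax error yields a stable splitting}

\begin{lemma}\label{l1}
Assume $\Gamma<\infty$, and let $e=e_N(\rho)$ or $e=\ead_N$. Then $e>0$. Let $\delta>\pi\sqrt e$ and $h:=\delta\sqrt N/\sigma$. There are a probability measure $\nu$, equal to $\rho$ in the first case and finitely supported in the second, and a measurable family $L(\omega):Y\to V$ such that
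$$
\sup_\omega\|L(\omega)\|\le h,\qquad\|F-T\|\le\delta,\qquad\text{where}\quad T:=\int L(\omega)X_\omega\,d\nu(\omega).
$$
\end{lemma}

\begin{proof}
For a trace class operator $A$ on $V$, put $|A|:=\int\|X_\omega A\|_1\,d\rho$ in the first case and $|A|:=\sup_\omega\|X_\omega A\|_1$ in the second. We first show
\begin{equation}\label{vT}
\tr(FA)\le\pi\sqrt e\,\bigl(\|A\|_1+\sqrt N\,|A|/\sigma\bigr),
\end{equation}
which also gives $e>0$. By continuity and homogeneity, we may assume that $A=\sum_ic_i(\cdot,\psi_i)\phi_i$ is a finite sum with orthonormal systems $(\psi_i)$, $(\phi_i)$, $c_i>0$ and $\sum_ic_i=1$.

We use the van Trees argument \cite{GL}. Let $t=\sum_it_i\psi_i$ have independent coordinates with densities $\sqrt{c_i}\cos^2(\pi\sqrt{c_i}\,t_i/2)$ on $|t_i|\le c_i^{-1/2}$. Then $v=At$ satisfies $\|v\|\le1$, and the Fisher information of this prior has trace $\sum_i\pi^2c_i=\pi^2$. Fix $\beta>|A|$, put $M_\omega:=X_\omega A$, and let the noise at $\omega$ be centered Gaussian with covariance
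\begin{equation}\label{Sigma}
\Sigma_\omega:=\sigma^2\beta^{-1}(M_\omega M_\omega^*)^{1/2}.
\end{equation}
Since $\tr\Sigma_\omega=\sigma^2\|M_\omega\|_1/\beta$, this noise is admissible in both cases. The signal $M_\omega t$ lies in the finite-dimensional range of $\Sigma_\omega$. The Fisher information for $t$ of one evaluation at $\omega$ is
$$
M_\omega^*\Sigma_\omega^{+}M_\omega=\beta\sigma^{-2}(M_\omega^*M_\omega)^{1/2},
$$
where $\Sigma_\omega^+$ is the pseudoinverse.

The rule that selects the inputs does not involve $t$. Hence the gradient $\ell$ in $t$ of the logarithm of the joint density of $t$ and the data is the prior score plus $\sum_mM_{\omega_m}^*\Sigma_{\omega_m}^+\epsilon_m$. These summands are martingale differences, so $\E(\|\ell\|^2)\le\pi^2+N\beta^2/\sigma^2$. Projection onto the ball of radius $\|F\|$ does not increase the error, so we may assume that $\hat z$ is bounded. Integration by parts in $t_i$ gives
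$$
\E\bigl((\hat z-FAt,\psi_i)(\ell,\psi_i)\bigr)=(FA\psi_i,\psi_i).
$$
We sum over $i$, apply the Cauchy--Schwarz inequality and take the infimum over all strategies. The result is $\tr(FA)^2\le e\,(\pi^2+N\beta^2/\sigma^2)$. Letting $\beta\downarrow|A|$ proves \eqref{vT}.

Let $\mathcal T$ be the convex set of all operators $\int LX\,d\nu$ with $\|L(\omega)\|\le h$ and $\nu$ as in the statement. Polar decomposition of $X_\omega A$ shows that $\sup_{T\in\mathcal T}\tr(TA)=h|A|$. The weak$^*$ closure $\overline{\mathcal T}$ is weak$^*$ compact. Therefore \eqref{vT} and the separation theorem give $F=D+T'$ with $\|D\|\le\pi\sqrt e$ and $T'\in\overline{\mathcal T}$.

The Ky Fan norms $\sum_{j\le n}a_j(\cdot)$ are convex and weak$^*$ lower semicontinuous. Hence
$$
\sum_{j\le n}a_j(T')\le h\sqrt\Gamma\sum_{j\le n}(1+\log j)^{-1/2}=\mathrm{o}(n),
$$
so $T'$, like every element of $\mathcal T$, is compact. On the space of compact operators, the weak$^*$ topology is the weak topology. By Mazur's theorem, $T'$ lies in the norm closure of $\mathcal T$. Since $\delta>\pi\sqrt e$, the lemma follows.
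\end{proof}

\subsection{A bound for random series of operators}

We use the inequality of Ball, Carlen and Lieb \cite{BCL}: for $r\ge2$,
\begin{equation}\label{BCL}
\bigl(\tfrac12\|A+B\|_r^r+\tfrac12\|A-B\|_r^r\bigr)^{2/r}\le\|A\|_r^2+(r-1)\|B\|_r^2 .
\end{equation}
Let $\xi_i$ be independent random signs. Induction and the triangle inequality in $L^{r/2}$ turn \eqref{BCL} into
\begin{equation}\label{type}
\Bigl(\E\Bigl\|\sum_i\xi_iB_i\Bigr\|_r^r\Bigr)^{2/r}\le(r-1)\sum_i\|B_i\|_r^2 .
\end{equation}

\begin{lemma}\label{l2}
Let $B_1,\ldots,B_n$ be operators on $V$ with $a_j(B_i)\le b_i(1+\log j)^{-1/2}$ for all $i,j$. Then
$$
\E\Bigl\|\sum_i\xi_iB_i\Bigr\|^2\le C\sum_ib_i^2 .
$$
\end{lemma}

\begin{proof}
We may assume $\sum_ib_i^2=1$ and, by truncation, that all $B_i$ have finite rank. For $l\ge0$, let $B_{i,l}$ consist of the terms of the singular value expansion of $B_i$ with $2^l\le1+\log j<2^{l+1}$. Then
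$$
\|B_{i,l}\|\le b_i2^{-l/2},\qquad\operatorname{rank}B_{i,l}\le d_l:=\exp(2^{l+1}).
$$
Put $Z_l:=\sum_i\xi_iB_{i,l}$. By \eqref{type}, each $Z_l$ has norm of order one. We have to show that these norms do not add up.

The operator $Q_l:=\sum_i(B_{i,l}B_{i,l}^*+B_{i,l}^*B_{i,l})$ has trace at most $2d_l$. Let $\Pi_l$ be the orthogonal projection onto the span of all eigenvectors of $Q_k$, $k\le l$, with eigenvalue larger than $d_k^{-2}$. These projections are deterministic and increasing, and
$$
\operatorname{rank}\Pi_l\le\sum_{k\le l}2d_k^3\le d_l^4 .
$$

First consider the part of $Z_l$ outside $\Pi_l$. Let $H_i:=(I-\Pi_l)B_{i,l}$ and $W:=\sum_iH_iH_i^*$. Then $\|W\|\le d_l^{-2}$ and $\tr W\le d_l$. In
$$
Z_l^*(I-\Pi_l)Z_l=\sum_iH_i^*H_i+\sum_{i\ne j}\xi_i\xi_jH_i^*H_j,
$$
the first sum has norm at most $2^{-l}$. The expected squared Hilbert--Schmidt norm of the second sum is at most
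$$
2\sum_{i,j}\|H_i^*H_j\|_2^2=2\tr W^2\le2/d_l .
$$
Thus $\E\|(I-\Pi_l)Z_l\|^2\le2^{-l}+(2/d_l)^{1/2}\le2^{1-l}$. The same argument for the adjoints bounds $Z_l(I-\Pi_l)$. Consequently,
\begin{equation}\label{outer}
\sum_l\bigl(\E\|Z_l-\Pi_lZ_l\Pi_l\|^2\bigr)^{1/2}\le C .
\end{equation}

For the remaining part, set $\Delta_k:=\Pi_k-\Pi_{k-1}$ with $\Pi_{-1}=0$, and write
$$
\sum_l\Pi_lZ_l\Pi_l=\sum_{p,q\ge0}U_{p,q},\qquad U_{p,q}:=\sum_{l\ge\max(p,q)}\Delta_{l-p}Z_l\Delta_{l-q}.
$$
Fix $p,q$ and let $c=\max(p,q)$. The summands of $U_{p,q}$ have mutually orthogonal ranges, and so have their adjoints. Therefore
$$
\|U_{p,q}\|\le\max_{k\ge0}\zeta_k,\qquad\zeta_k:=\|Z_{k+c}\Pi_k\|+\|\Pi_kZ_{k+c}\| .
$$
For $r_k:=2^{k+3}$ we have $(\operatorname{rank}\Pi_k)^{1/r_k}\le\mathrm e$. Hence \eqref{type} gives
$$
(\E\zeta_k^{r_k})^{1/r_k}\le2\mathrm e\sqrt{r_k}\,2^{-(k+c)/2}\le\tau:=16\cdot2^{-c/2}.
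$$
It follows that
$$
\E\max_k\Bigl(\frac{\zeta_k}{2\tau}\Bigr)^2\le1+\sum_k\E\Bigl(\frac{\zeta_k}{2\tau}\Bigr)^{r_k}\le1+\sum_k2^{-r_k}\le2 .
$$
So $(\E\|U_{p,q}\|^2)^{1/2}\le C\,2^{-\max(p,q)/2}$, which is summable over $p$ and $q$. Together with \eqref{outer}, this proves the lemma.
\end{proof}

Let $\nu,L,T,h$ be as in Lemma \ref{l1}, and let the $\omega_i$ be i.i.d.\ with distribution $\nu$. Since $a_j(L(\omega)X_\omega)\le h\,a_j(X_\omega)$, symmetrization in the separable Banach space of compact operators and Lemma \ref{l2} give
\begin{equation}\label{emp}
\E\Bigl\|\sum_{i<m}\bigl(L(\omega_i)X_{\omega_i}-T\bigr)\Bigr\|^2\le C\,\Gamma h^2m,\qquad m\ge0 .
\end{equation}

\subsection{Proof of Theorem \ref{t1}}

We start with (b). Apply Lemma \ref{l1} with $e=\ead_N$ and $\delta=4\sqrt e$. By \eqref{emp}, there are points $\omega_0,\ldots,\omega_{N-1}$ with
$$
\Bigl\|F-\frac1N\sum_{i<N}L(\omega_i)X_{\omega_i}\Bigr\|^2\le2\delta^2+C\,\Gamma h^2/N .
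$$
This bounds the squared bias of the estimator $N^{-1}\sum_iL(\omega_i)y_i$. Its variance is at most $\sigma^2h^2/N$. Since $h^2/N=\delta^2/\sigma^2$, part (b) follows.

For (a), we first derive an estimate that holds for any bounded equivariant choice of weights. With $n=m+1$, put
$$
T_m:=\frac1n\sum_{i=0}^mL_i^{(m)}X_{\omega_i},\qquad w_m:=L_my_m-T_mv .
$$
By equivariance, $T_mv$ is the conditional expectation of $L_my_m$ given the unordered collection $\omega_0,\ldots,\omega_m$. Hence $\E\|w_m\|^2\le\E\|L_my_m\|^2$.

The $w_m$ are also uncorrelated. To see this, let $m<m'$. Given all inputs, the noise variables are independent and centered, so they can be dropped from $\E(w_m,w_{m'})$. After that, $w_{m'}$ is invariant under permutations of $\omega_0,\ldots,\omega_m$, while the average of $w_m$ over these permutations is zero. Thus $\E(w_m,w_{m'})=0$. From $Fv-z^{(N)}=N^{-1}\sum_{m<N}((F-T_m)v-w_m)$ we obtain
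\begin{equation}\label{basic}
\bigl(\E\|Fv-z^{(N)}\|^2\bigr)^{1/2}\le\frac1N\sum_{m<N}\bigl(\E\|F-T_m\|^2\bigr)^{1/2}+\frac1N\Bigl(\sum_{m<N}\E\|L_my_m\|^2\Bigr)^{1/2}.
\end{equation}

Now apply Lemma \ref{l1} with $e=e_N(\rho)$ and $\delta=4\sqrt e$. For $n\le N$ we have $\delta\le\sigma h/\sqrt n$. Moreover, $\|L(\omega_m)X_{\omega_m}-T\|\le2h\sqrt\Gamma$. Hence
\begin{equation}\label{Theta}
\Bigl\|F-\frac1n\sum_{i=0}^mL(\omega_i)X_{\omega_i}\Bigr\|\le\Theta_m:=\frac1n\Bigl\|\sum_{i<m}\bigl(L(\omega_i)X_{\omega_i}-T\bigr)\Bigr\|+\frac{(\sigma+2\sqrt\Gamma)h}{\sqrt n}.
\end{equation}
The variable $\Theta_m$ is independent of $(\omega_m,y_m)$, and \eqref{emp} gives $\E\Theta_m^2\le C(\sigma^2+\Gamma)h^2/n$. Comparing the chosen tuple with $(L(\omega_0),\ldots,L(\omega_m))$ in \eqref{Phi}, we find
$$
\|F-T_m\|+\frac{\bar\sigma}{\sqrt n}\|L_m\|\le2\Bigl(\Theta_m+\frac{\bar\sigma h}{\sqrt n}\Bigr).
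$$
Since $\E\|y_m\|^2\le\bar\sigma^2$, this implies
$$
\E\|F-T_m\|^2\le C\bar\sigma^2h^2/n,\qquad\E\|L_my_m\|^2\le C\bar\sigma^2h^2 .
$$
The right-hand side of \eqref{basic} is therefore at most $C\bar\sigma h/\sqrt N=C\bar\sigma\delta/\sigma$. This proves (a). \qed

\subsection{Proof of Theorem \ref{t2}}

Part (b) uses a set cover construction. Let $N=\lfloor\log_4j\rfloor$, so that $1+\log j\le4N$, and let $\theta^2=\min(\kappa_j,\sigma^2)$. Take $\Omega=\{1,\ldots,2N\}$. Let $V=Y$ have an orthonormal basis $(\psi_E)$ indexed by the subsets $E\subset\Omega$ with $N$ elements. Set $R_\omega\psi_E=\theta\psi_E$ if $\omega\in E$, and $R_\omega\psi_E=0$ otherwise. Since $\dim Y\le4^N\le j$, this feature map is $\kappa$-bounded.

On zero data, a deterministic strategy visits at most $N$ points, and some $E$ avoids all of them. Without noise, $u=\psi_E$ and $u=-\psi_E$ both produce zero data, so $\edet_N\ge1$. For i.i.d.\ uniform inputs, the estimator $2(N\theta^2)^{-1}\sum_mR_{\omega_m}y_m$ is unbiased, and therefore
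$$
\ead_N\le\frac{4(\sigma^2+\theta^2/2)}{N\theta^2}\le\frac{6\sigma^2}{N\theta^2}.
$$
This proves (b).

For (a) we need a family of problems each of which is easy, while any $N$ of its inputs act on the data like commuting projections.

\begin{lemma}\label{l3}
Let $N\ge k\ge2$ be integers, and let $\theta,\eta>0$ satisfy $N\theta^2\eta^2=k^2\sigma^2$. There are spaces $V\subset Y$ with $\dim Y\le k^{4N}$, a feature map with $\|R_\omega\|\le\theta$, and a family $\mathcal D$ of distributions with $P_\rho=\theta^2k^{-1}I$ for all $\rho\in\mathcal D$, such that for $S=\eta I$ and $G=I$
$$
\sup_{\rho\in\mathcal D}e_N(\rho)\le\frac{8\eta^2}k,\qquad\inf_{\hat z}\,\sup_{\rho\in\mathcal D}\err(\hat z,\rho)\ge\frac{\eta^2}4 .
$$
\end{lemma}

\begin{proof}
Let $U$ be a Euclidean space with orthonormal basis $g_0,\ldots,g_{N^2}$. Let $Y$ be the $L^2$ space of $U$-valued functions on $\{1,\ldots,k\}^{2N}$ with the uniform probability measure. Its dimension is $k^{2N}(N^2+1)\le k^{4N}$. Let $V$ be spanned by the functions that depend on at most $N$ of the $2N$ coordinates. In other words, $V$ consists of the functions of ANOVA order at most $N$.

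Denote by $\chi_{j,l}$ the indicator function of $\{x:x_j=l\}$ and also the corresponding multiplication operator on $Y$. Let $\mathcal O$ be the orthogonal group of $V$, acting as the identity on $V^\perp$. We take for $\Omega$ the compact set of all operators
$$
\omega=\theta\,O\chi_{j,l}O^{-1}|_V:\ V\to Y,\qquad O\in\mathcal O,\quad1\le j\le2N,\quad1\le l\le k,
$$
and set $R_\omega^*:=\omega$. For fixed $O$, let $\rho_O$ be the distribution of $\omega$ when $(j,l)$ is uniform, and let $\mathcal D=\{\rho_O:O\in\mathcal O\}$. Since $\sum_l\chi_{j,l}=I$, we have $P_{\rho_O}=\theta^2k^{-1}I$.

\emph{Known distribution.} By conjugation, it suffices to treat $O=I$. Let $E_j$ be the averaging over $x_j$. The operator $B=(2N)^{-1}\sum_jE_j$ multiplies ANOVA components of order $p$ by $1-p/(2N)$. Hence it maps $V$ onto $V$, and $\|B^{-1}\|\le2$ there. With the orthogonal projection $\Pi$ onto $V$, put
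$$
L_{j,l}:=k\theta^{-1}B^{-1}\Pi E_j\chi_{j,l}.
$$
From $E_j\chi_{j,l}E_j=k^{-1}E_j$ we get $\|L_{j,l}\|^2\le4k/\theta^2$. The average of $L_{j,l}\,\theta\chi_{j,l}$ over $(j,l)$ is the identity on $V$. So $N^{-1}\sum_mL_{j_m,l_m}y_m$ is an unbiased estimator of $u$, with error at most
$$
\frac{4k}{N\theta^2}\Bigl(\sigma^2+\frac{\theta^2\eta^2}k\Bigr)=\frac{4\eta^2}k+\frac{4\eta^2}N\le\frac{8\eta^2}k .
$$

\emph{Unknown distribution.} Draw $O$ from the Haar measure. Let $u=Ou_0$, where $u_0$ is the constant function $\eta g_0$. Write $\chi_m=\chi_{j_m,l_m}$, and use the noise
$$
\epsilon_m=\sigma\sqrt k\,\xi_m\,O(\chi_mg_{p_m}),
$$
with independent signs $\xi_m$ and independent uniform indices $p_m\in\{1,\ldots,N^2\}$. It is centered given $\omega_m$, and $\|\epsilon_m\|=\sigma$. The data are
\begin{equation}\label{rot}
\omega_m=\theta\,O\chi_mO^{-1}|_V,\qquad y_m=O(\chi_m\gamma_m),\qquad\gamma_m:=\theta\eta g_0+\sigma\sqrt k\,\xi_mg_{p_m}.
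\end{equation}

Condition on all $j_m,l_m,\xi_m,p_m$. Let $V_0$ be the space of functions that depend only on the coordinates $j_0,\ldots,j_{N-1}$. Then $V_0\subset V$, and each $\chi_m$ leaves $V_0$ and $V_0^\perp$ invariant. For a point $x$, let $U_x:=\operatorname{span}\{\gamma_m:\chi_m(x)=1\}$, and let $W_x$ be the identity on $U_x$ and minus the identity on $U_x^\perp$. Define $(Wf)(x):=W_xf(x)$ for $f\in V_0$, and $W:=I$ on $V_0^\perp$.

Then $W\in\mathcal O$, it commutes with every $\chi_m$, and it fixes every $\chi_m\gamma_m$. Replacing $O$ by $OW$ therefore preserves both the Haar measure and the data \eqref{rot}, but changes the target to $OWu_0$. The conditional expected squared error of any estimator is thus at least
$$
\tfrac14\|u_0-Wu_0\|^2=\eta^2\,\E_x\operatorname{dist}(g_0,U_x)^2 .
$$
With probability at least $1/2$, the $p_m$ are distinct. In that case, with $t(x):=\sum_m\chi_m(x)$,
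$$
\operatorname{dist}(g_0,U_x)^2=\min_{c\in\mathbb{R}^{t(x)}}\Bigl\{\Bigl(1-\theta\eta\sum_ic_i\Bigr)^2+k\sigma^2\sum_ic_i^2\Bigr\}=\frac{k\sigma^2}{k\sigma^2+t(x)\theta^2\eta^2}.
$$
Since $\E_xt(x)=N/k$ and $N\theta^2\eta^2=k^2\sigma^2$, Jensen's inequality bounds the mean of this expression from below by $1/2$. The error averaged over $O$ is therefore at least $\eta^2/4$.
\end{proof}

Suppose now that \eqref{thr} fails, and fix $k\ge2$. For $N=\lfloor\log j/(4\log k)\rfloor$ we have $\kappa_{k^{4N}}\ge\kappa_j$. Hence the sequence $N\kappa_{k^{4N}}$ is unbounded. Choose $N\ge k$ with $\theta^2:=k^2\sigma^2/N\le\kappa_{k^{4N}}$, and apply Lemma \ref{l3} with $\eta=1$. The feature map is $\kappa$-bounded, and the ratio in Theorem \ref{t2}(a) is at least $k/32$. Since $k$ is arbitrary, the theorem is proved. \qed

\subsection{Proof of Theorem \ref{t3}}

We again begin with (b). Fix $k\ge2$. As above, $N\kappa_{k^{4N}}^{1+s}$ is unbounded. So we can choose $N\ge k$ such that the number $\theta$ defined by $\theta^{2+2s}=k^{2+s}\sigma^2/N$ satisfies $\theta^2\le\kappa_{k^{4N}}$. Put
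\begin{equation}\label{eta}
\eta^2:=(\theta^2/k)^s=(k\sigma^2/N)^{s/(1+s)}.
\end{equation}
Then $N\theta^2\eta^2=k^2\sigma^2$, and in Lemma \ref{l3} we have $P_\rho^{s/2}=\eta I$ for all $\rho\in\mathcal D$. The ratio in (b) is at least
$$
\tfrac14\bigl(8/k+(k\sigma^2)^{-s/(1+s)}\bigr)^{-1},
$$
which tends to infinity with $k$. To obtain a single feature map, take the disjoint union over $k$ of the input spaces and the orthogonal sums of the spaces $V$ and $Y$.

In the proof of (a), constants may depend on $s$, $\Lambda$ and $\sigma$. We write $P=P_\rho$, $P_\omega=R_\omega R_\omega^*$, $b=1/(1+s)$, $n=m+1$ and $\lambda=n^{-b}$. By convexity of the Ky Fan norms,
$$
a_j(P)\le\frac1j\sum_{i\le j}\kappa_i\le C(1+\log j)^{-b}.
$$
For $X_\omega=R_\omega^*P^{s/2}$ it follows that $a_{2j-1}(X_\omega)^2\le\kappa_j\,a_j(P)^s\le C/(1+\log j)$. Thus $\Gamma\le C$.

Next we construct an event $\mathcal G_m$, determined by $\omega_0,\ldots,\omega_{m-1}$ and of probability at least $1-n^{-2}$, on which
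\begin{equation}\label{rel}
\pm(\hat P-P)\le\tfrac12P+C\lambda I .
\end{equation}
We use the following case of the Bernstein inequality in \cite{HKZ}.\footnote{It is stated there for matrices. It extends to operators by compression to finite-dimensional subspaces, which preserves the hypotheses.} If $\Xi_i$ are independent, centered and self-adjoint, with $\|\Xi_i\|\le1/\mu$, $\|\sum_i\E\Xi_i^2\|\le1/\mu$ and $\tr\sum_i\E\Xi_i^2\le D/\mu$, then
$$
\mathbb{P}\Bigl(\Bigl\|\sum_i\Xi_i\Bigr\|>\sqrt{\frac{2t}\mu}+\frac t{3\mu}\Bigr)\le\frac{2Dt}{\mathrm e^t-t-1},\qquad t>0 .
$$
For $t\ge3$ and $\mu=16t$, this gives $\|\sum_i\Xi_i\|\le1/2$ with probability at least $1-2D\mathrm e^{-t/2}$.

For $l\ge0$, let $P_{\omega,l}$ be the spectral part of $P_\omega$ with eigenvalues in $(\Lambda2^{-(l+1)b},\Lambda2^{-lb}]$. Its rank is at most $d_l=\exp(2^{l+1})$. Put $Q_i:=2^{lb}P_{\omega_i,l}/\Lambda$ and $Q:=\E Q_i$, so that $0\le Q_i\le I$. With $t=2\log(2n^4d_l)$ and $\mu=16t$, let
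$$
\Xi_i:=(mQ+\mu I)^{-1/2}(Q_i-Q)(mQ+\mu I)^{-1/2},\qquad i<m .
$$
Then $\sum_i\E\Xi_i^2\le\mu^{-1}mQ(mQ+\mu I)^{-1}$, and the hypotheses hold with $D=nd_l$. With probability at least $1-n^{-3}$, we thus have
$$
\pm\Bigl(\sum_{i<m}Q_i-mQ\Bigr)\le\tfrac12(mQ+\mu I).
$$
Let $\mathcal G_m$ be the event that this holds for all $l$ with $2^l\le n$. Multiply by $\Lambda2^{-lb}$ and sum over these $l$. As $b<1$, the multiples of the identity add up to at most
$$
C\sum_{2^l\le n}2^{-lb}(2^l+\log n)\le Cn^{1-b}=Cn\lambda .
$$
The remaining spectral part of each $P_\omega$ has norm at most $\Lambda\lambda$, and the input $\omega_m$ contributes at most $\Lambda/n\le\Lambda\lambda$ to $\hat P-P$. This proves \eqref{rel}. Since $x\mapsto x^s$ is operator monotone, on $\mathcal G_m$ we get
\begin{equation}\label{LH}
S_m^2\le C(P+\lambda I)^s,\qquad P^s\le CS_m^2 .
\end{equation}

Apply Lemma \ref{l1} to $F=P^{s/2}$ with $\delta=4\sqrt{e_N(\rho)}+N^{-sb/2}$. For $n\le N$ we then have $\sigma h\ge N^{b/2}\ge\lambda^{-1/2}$. Let
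$$
M:=I-\frac1n\sum_{i=0}^mL(\omega_i)R_{\omega_i}^* .
$$
By \eqref{Theta}, $\|MP^{s/2}\|\le\Theta_m$, where $\E\Theta_m^2\le Ch^2/n$. Let $\Pi$ be the spectral projection of $P$ for $[0,\lambda]$. On $\mathcal G_m$, a unit vector $w$ in its range satisfies
$$
\|Mw\|\le1+h(\hat Pw,w)^{1/2}\le1+Ch\sqrt\lambda\le Ch\sqrt\lambda .
$$
Splitting along $\Pi$ and using $\lambda^{(1+s)/2}=n^{-1/2}$ and \eqref{LH}, we find that on $\mathcal G_m$
$$
\|MS_m\|\le C\|M(P+\lambda I)^{s/2}\|\le C\bigl(\|MP^{s/2}\|+\lambda^{s/2}\|M\Pi\|\bigr)\le C\bigl(\Theta_m+h/\sqrt n\bigr).
$$

Let $\varphi_m$ be the value of the modified objective at the tuple chosen by the algorithm. On $\mathcal G_m$ we compare with $(L(\omega_i))_{i\le m}$ and get $\varphi_m\le C(\Theta_m+h/\sqrt n)$. Off $\mathcal G_m$ we compare with the zero tuple and get $\varphi_m\le2\|S_m\|\le C$. Furthermore,
$$
\|L_m\|\le\sqrt n\,\varphi_m,\qquad\|F-T_m\|\le\varphi_m\|S_m^{-1}P^{s/2}\| .
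$$
The last factor is at most $C$ on $\mathcal G_m$, by \eqref{LH}, and always at most $C\lambda^{-s/2}\le Cn^{1/4}$. Recall that $\Theta_m$ and $\mathcal G_m$ are independent of $(\omega_m,y_m)$, that $\mathcal G_m$ fails with probability at most $n^{-2}$, and that $h\ge1/\sigma$. Hence
$$
\E\|F-T_m\|^2\le Ch^2/n,\qquad\E\|L_my_m\|^2\le Ch^2 .
$$
By \eqref{basic}, $\err(z^{(N)},\rho)\le Ch^2/N\le C\delta^2$, which is the assertion. \qed

\section{Further remarks}\label{sec5}

\subsection{Comments on Theorems \ref{t1}--\ref{t3}}

Theorems \ref{t1}(a) and \ref{t2}(a) remain true if the variance bound in \eqref{noise} is replaced by the more common condition $\E(\|\epsilon_m\|^2\,|\,\omega_m)\le\sigma^2$. The noise in Lemma \ref{l3} already satisfies it. In Lemma \ref{l1}, take $|A|^2=\int\|X_\omega A\|_1^2\,d\rho$ and replace $\beta$ in \eqref{Sigma} by $\|M_\omega\|_1$, with $\Sigma_\omega=0$ if $M_\omega=0$. The proof then yields $\int\|L\|^2\,d\rho\le h^2$, and \eqref{emp} follows from Lemma \ref{l2} with $b_i=\sqrt\Gamma\,\|L(\omega_i)\|$. In \eqref{Phi}, replace the maximum by the quadratic mean. Equivariance gives $\E\|L_m\|^2=n^{-1}\sum_i\E\|L_i^{(m)}\|^2\le Ch^2$, and \eqref{basic} completes the argument.

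The necessity of \eqref{thr} refers to classes of kernels defined by eigenvalue bounds. Individual non-compact kernels can be harmless. Let $\Gamma<\infty$, and tensor $R_\omega$, $S$ and $G$ with the identity of another Hilbert space. This does not decrease the minimax errors. Our upper bounds involve only operator norms, so they persist for the weights $L_m\otimes I$. Theorem \ref{t1} therefore extends to such problems, which include the kernels $k(\omega,\theta)I$.

Without any eigenvalue decay, the rate \eqref{GOrate} reappears. For $\kappa_j\equiv1$ and large $k$, take $N=\lceil k^{2+s}\sigma^2\rceil$ in \eqref{eta}. Every $\rho\in\mathcal D$ then has $e_N(\rho)=\mathrm{O}(N^{-(1+s)/(2+s)})$, but no estimator improves on the order $N^{-s/(2+s)}$ uniformly on $\mathcal D$.

Some questions remain open. The factor $1+\Gamma/\sigma^2$ is sharp in Theorem \ref{t1}(b). For Theorem \ref{t1}(a) we have determined only when the factor is bounded: Lemma \ref{l3} gives a loss of order $k$ with $\Gamma/\sigma^2=\mathrm{O}(k^2\log k)$, so its exact growth is not settled. Also, the algorithm of Theorem \ref{t3} needs $s$, as does \eqref{GOit}.

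\subsection{An explicit iteration with random or greedy inputs}

Theorem \ref{t1}(a) requires a convex program in each step, and the points in Theorem \ref{t1}(b) come from an existence proof. Both can be avoided if
$$
\gamma:=(r-1)\sup_\omega\|X_\omega\|_r^2<\infty\qquad\text{for some }r\ge2 .
$$
Since $(1+\log j)j^{-2/r}\le r-1$, we then have $\Gamma\le\gamma$. We run a Schwarz-type iteration on the accumulated bias operator. It can be viewed as an approachability scheme in the sense of Blackwell \cite{Bl}. A related recursion for scalar outputs, based on the Frobenius norm, is used for debiasing in \cite{DMST}.

Define a norm on the bounded operators on $V$ by
\begin{equation}\label{tn}
\tn{Z}^2:=\min_A\bigl(\|Z-A\|^2+\|A\|_r^2\bigr).
\end{equation}
The minimizer exists and is unique because the Schatten class is uniformly convex. It is obtained by soft thresholding of the singular values of $Z$. Clearly, $\|Z\|/\sqrt2\le\tn Z\le\|Z\|$.

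Let $\bar\sigma^2=\sigma^2+2\gamma$ and $Z_0=0$. In step $m$, let $A_m$ be the minimizer in \eqref{tn} for $Z_m$, and put $J_m:=(A_m^*A_m)^{(r-2)/2}A_m^*$. By H\"older's inequality, $X_\omega J_m$ is of trace class. In the \emph{random version}, $\omega_m$ is the next i.i.d.\ input. In the \emph{greedy version}, $\omega_m$ is any point with
$$
\|X_{\omega_m}J_m\|_1\ge\tfrac12\sup_\omega\|X_\omega J_m\|_1 .
$$
Let $O_m$ be the adjoint of the partial isometry in the polar decomposition of $X_{\omega_m}J_m$. We use \eqref{online} with
$$
L_m:=h_mO_m,\qquad h_m:=\frac{\tn{Z_m}}{\bar\sigma\sqrt{m+1}},\qquad Z_{m+1}:=Z_m+F-L_mX_{\omega_m}.
$$
The greedy version produces a single sequence of points, independent of the outputs and of $N$.

\begin{theorem}\label{t4}
There is an absolute constant $C$ such that, for all $N\ge1$, the error of $z^{(N)}$ is at most $C(1+\gamma/\sigma^2)\,e_N(\rho)$ in the random version and at most $C(1+\gamma/\sigma^2)\,\ead_N$ in the greedy version.
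\end{theorem}

\begin{proof}
Apply the corresponding case of Lemma \ref{l1} with $\delta=4\sqrt e$. Let $\E'$ denote the expectation given the earlier inputs. In both versions,
$$
\tr(TJ_m)\le2h\,\E'\|X_{\omega_m}J_m\|_1 .
$$
Hence $H_m:=T-L_mX_{\omega_m}$ satisfies $\E'\tr(H_mJ_m)\le0$ whenever $h_m\ge2h$.

Put $g:=2\bar\sigma h$ and $\phi_m:=(\tn{Z_m}-g\sqrt{m+1})_+$. Let $t:=\phi_m/\tn{Z_m}$, with $t=0$ if $Z_m=0$. Then $\tn{(1-t)Z_m}\le g\sqrt{m+1}$ and $Z_{m+1}=Z_m+H_m+(F-T)$, so
$$
\phi_{m+1}\le\tn{tZ_m+H_m}+\delta .
$$
By \eqref{BCL}, the function $x\mapsto\|tA_m+xH_m\|_r^2-(r-1)x^2\|H_m\|_r^2$ is concave. It therefore lies below its tangent at $0$. Taking $A=tA_m+H_m$ in \eqref{tn}, we get
$$
\tn{tZ_m+H_m}^2\le\phi_m^2+c_m\tr(H_mJ_m)+(r-1)\|H_m\|_r^2,
$$
where $c_m=2t\|A_m\|_r^{2-r}$, and $c_m=0$ if $A_m=0$. If $t>0$, then $h_m>2h$. So the middle term has non-positive conditional expectation. The last term is at most
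$$
\gamma(h+h_m)^2\le\tfrac12\bigl(2g+\phi_m/\sqrt{m+1}\bigr)^2 .
$$
Thus $x_m:=(\E\phi_m^2)^{1/2}$ satisfies $x_0=0$ and
$$
x_{m+1}\le\delta+\Bigl(x_m^2+\tfrac12\bigl(2g+x_m/\sqrt{m+1}\bigr)^2\Bigr)^{1/2}.
$$
The square root is a norm in the pair $(x_m,g)$ and increases with $x_m\ge0$. Hence $x_m\le\frac43m\delta+5g\sqrt m$ implies
$$
x_{m+1}\le\delta+\tfrac43\bigl(m+\tfrac14\bigr)\delta+g\sqrt{25m+49/2}\le\tfrac43(m+1)\delta+5g\sqrt{m+1},
$$
and this bound holds for all $m$ by induction.

Since $g\ge2\delta\sqrt N$, we conclude that $\E\tn{Z_m}^2\le49g^2(m+1)$ and $\sigma^2\E h_m^2\le49g^2$ for $m\le N$. Finally, $N(Fv-z^{(N)})=Z_Nv-\sum_{m<N}L_m\epsilon_m$. These terms are uncorrelated, and $h_m$ depends only on earlier inputs. Therefore
$$
\E\|Fv-z^{(N)}\|^2\le\frac1{N^2}\Bigl(2\,\E\tn{Z_N}^2+\sigma^2\sum_{m<N}\E h_m^2\Bigr)\le\frac{Cg^2}N\le C\,\frac{\bar\sigma^2}{\sigma^2}\,\delta^2 .
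$$
This proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACD} B.~Adcock, J.~M. Cardenas, and N.~Dexter, \emph{CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions}, Adv. Neural Inf. Process. Syst. \textbf{36} (2023).

\bibitem{BCL} K.~Ball, E.~A. Carlen, and E.~H. Lieb, \emph{Sharp uniform convexity and smoothness inequalities for trace norms}, Invent. Math. \textbf{115} (1994), 463--482.

\bibitem{Bl} D.~Blackwell, \emph{An analog of the minimax theorem for vector payoffs}, Pacific J. Math. \textbf{6} (1956), 1--8.

\bibitem{BM} G.~Blanchard and N.~M\"ucke, \emph{Optimal rates for regularization of statistical inverse learning problems}, Found. Comput. Math. \textbf{18} (2018), 971--1013.

\bibitem{CV} A.~Caponnetto and E.~De~Vito, \emph{Optimal rates for the regularized least-squares algorithm}, Found. Comput. Math. \textbf{7} (2007), 331--368.

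\bibitem{DMST} Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy, \emph{Accurate inference for adaptive linear models}, Proc. 35th International Conference on Machine Learning, 2018.

\bibitem{DB} A.~Dieuleveut and F.~Bach, \emph{Nonparametric stochastic approximation with large step-sizes}, Ann. Statist. \textbf{44} (2016), 1363--1399.

\bibitem{DKU} M.~Dolbeault, D.~Krieg, and M.~Ullrich, \emph{A sharp upper bound for sampling numbers in $L_2$}, Appl. Comput. Harmon. Anal. \textbf{63} (2023), 113--134.

\bibitem{Do} D.~L. Donoho, \emph{Statistical estimation and optimal recovery}, Ann. Statist. \textbf{22} (1994), 238--270.

\bibitem{GL} R.~D. Gill and B.~Y. Levit, \emph{Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound}, Bernoulli \textbf{1} (1995), 59--79.

\bibitem{GO16} M.~Griebel and P.~Oswald, \emph{Schwarz iterative methods: Infinite space splittings}, Constr. Approx. \textbf{44} (2016), 121--139.

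\bibitem{GO18} M.~Griebel and P.~Oswald, \emph{Stochastic subspace correction in Hilbert space}, Constr. Approx. \textbf{48} (2018), 501--521.

\bibitem{GO} M.~Griebel and P.~Oswald, \emph{Convergence analysis of online algorithms for vector-valued kernel regression}, arXiv:2309.07779.

\bibitem{HW} D.~A. Hirshberg and S.~Wager, \emph{Augmented minimax linear estimation}, Ann. Statist. \textbf{49} (2021), 3206--3227.

\bibitem{HKZ} D.~Hsu, S.~M. Kakade, and T.~Zhang, \emph{Tail inequalities for sums of random matrices that depend on the intrinsic dimension}, Electron. Commun. Probab. \textbf{17} (2012), no.~14.

\bibitem{JN} A.~Juditsky and A.~Nemirovski, \emph{Near-optimality of linear recovery from indirect observations}, Math. Stat. Learn. \textbf{1} (2018), 171--225.

\bibitem{LHY} R.~Lata{\l}a, R.~van Handel, and P.~Youssef, \emph{The dimension-free structure of nonhomogeneous random matrices}, Invent. Math. \textbf{214} (2018), 1031--1080.

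\bibitem{LMMG} Z.~Li, D.~Meunier, M.~Mollenhauer, and A.~Gretton, \emph{Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm}, J. Mach. Learn. Res. \textbf{25} (2024); arXiv:2312.07186.

\bibitem{MSMGL} D.~Meunier, Z.~Shen, M.~Mollenhauer, A.~Gretton, and Z.~Li, \emph{Optimal rates for vector-valued spectral regularization learning algorithms}, arXiv:2405.14778.

\bibitem{PWX} R.~Pathak, M.~J. Wainwright, and L.~Xiao, \emph{Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints}, Ann. Statist. \textbf{52} (2024).

\bibitem{RR} J.~M. Robins and Y.~Ritov, \emph{Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models}, Stat. Med. \textbf{16} (1997), 285--319.

\bibitem{TJ} N.~Tomczak-Jaegermann, \emph{The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$}, Studia Math. \textbf{50} (1974), 163--182.

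\bibitem{YS} J.-Q. Yang and L.~Shi, \emph{Learning operators by regularized stochastic gradient descent with operator-valued kernels}, arXiv:2504.18184.

\end{thebibliography}
\end{document}
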